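\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{dfn}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{ex}{Example}
\newtheorem{coro}{Corollary}

\newcommand{\ma}{\mathcal A}
\newcommand{\kplp}{$k$-PL-$\Phi$}
\newcommand{\PL}{\Pr\nolimits_{\mathrm{PL}}}

\title{A Short Proof of (Non-)identifiability for Mixtures of Plackett-Luce Models under Structured Partial Orders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhao and Xia showed that top-$l_1$ and $l_2$-way orders cannot identify a mixture of $k$ Plackett-Luce models if $l_1+l_2\le 2k-1$, and that four combinations of partial orders do identify a mixture of two. Their positive result rests on a long case analysis of moment matrices, much of it inherited from Zhao, Piech, and Xia. We give a self-contained proof of about a page, covering all four combinations and every number $m\ge4$ of alternatives. A dimension count and strict convexity show that two mixtures can be confused only if all their components differ in the weight of a single alternative. One rational function then rules this out. We also reduce the negative result to one finite difference. Finally, a separate short induction shows that linear orders identify a mixture of $k$ components whenever $m\ge 2k$, as Zhao, Piech, and Xia conjectured.
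\end{abstract}

\section{Introduction}

Suppose two shops sell the same four teas, and each asks its customers for their first and second choices. A customer picks teas one after another, with probabilities proportional to her personal weights. In the first shop, $2/17$ of the customers have weights $(1,1,1,1)$ and the rest have $(3,1,1,1)$. In the second, $10/17$ have weights $(2,1,1,1)$ and the rest have $(4,1,1,1)$. The shops have no type of customer in common, yet their answers have exactly the same distribution. Would it always be enough to ask for a third choice, or to collect some pairwise comparisons as well?

This is a question about the {\em identifiability} of mixtures of Plackett-Luce models~\cite{Luce,Plackett}. Zhao and Xia~\cite{ZX} proved that, for two types of customers, either remedy works. Their proof examines, case by case, the ways in which four parameter vectors can be placed relative to each other. The four vectors in our example are placed very specially: only the weight of the first tea varies. This suggests the question that guides the present paper.

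\begin{center}
{\em Is a single varying weight the only configuration that needs to be examined?}
\end{center}

It is, and the reason takes only a few lines of linear algebra.

\subsection{Our Contributions}

\noindent{\bf Identifiability.} Our main contribution is a short proof of all four parts of \cite[Theorem~2]{ZX} (Theorem~\ref{thm:id}). The new step is Lemma~\ref{lem:one}, which answers the question above and replaces the whole case analysis.

\smallskip
\noindent{\bf Non-identifiability.} We prove \cite[Theorem~1 and Corollary~1]{ZX} together (Theorem~\ref{thm:nonid}). Here the counterexamples come from the known family~\cite{ZPX,ZX}, and only the verification is simplified.

\smallskip
\noindent{\bf More components.} We extend the top-$3$ and $4$-way parts of Theorem~\ref{thm:id} to every $k$ (Theorem~\ref{thm:k}), which proves the conjecture in~\cite{ZPX}. The first two theorems do not depend on this extension.

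\subsection{Related Work and Discussions}

\noindent{\bf Earlier proofs.} The closest works are \cite{ZPX} and \cite{ZX}. Zhao, Piech, and Xia~\cite{ZPX} treated linear orders. For two components, they split into cases according to the affine relations among the coordinates, and then into subcases according to the coefficients of those relations. The subcases require auxiliary claims, specially chosen $4\times4$ moment matrices, and explicit changes of basis. Zhao and Xia~\cite{ZX} invoke that analysis for top-$3$ orders and for most configurations under top-$2$ and $2$-way orders. They compute the remaining configuration for $m=4$, and treat choice data by joining overlapping groups of four alternatives. We need none of these matrices or subcases, and we never have to match components across groups. No result of either paper is assumed.

\smallskip
\noindent{\bf Other identifiability results.} Chierichetti, Kumar, and Tomkins~\cite{CKT} identified {\em uniform} mixtures of two components from choice data. Tang~\cite{Tang} and Zhang et al.~\cite{ZZLL} allowed nonuniform mixtures. Using resultants and Gr\"obner bases respectively, they obtained identifiability outside a set of measure zero. Theorem~\ref{thm:id} has no exceptional set. Recently, Li et al.~\cite{LZWZ} adapted the negative result of~\cite{ZPX} and stated a positive one under the assumption that certain scores are distinct. We know of no earlier proof of Theorem~\ref{thm:id} other than the one in~\cite{ZX}, and of no earlier proof of Theorem~\ref{thm:k} for $k\ge3$.

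\smallskip
\noindent{\bf Techniques.} Reducing identifiability to linear independence is classical~\cite{Teicher,YS}. Our last step in Theorem~\ref{thm:id} counts the roots of a cubic, as do the subcases in~\cite{ZPX,ZX}. Choices from sets of size $m$ and $m-1$ were also the data used by Tang~\cite{Tang}. The coefficients in Theorem~\ref{thm:nonid} are a special case, after a change of variable, of the divided-difference coefficients in~\cite{ZPX,ZX}. Lemma~\ref{lem:restrict} is the familiar device of keeping one distinguishing coordinate per competitor, and Lemma~\ref{lem:sep} imitates Lagrange interpolation.

\section{Preliminaries}

The alternatives are $\ma=\{1,\ldots,m\}$, where $m\ge2$. We write $e_1,\ldots,e_m$ for the standard basis of $\mathbb R^m$, and $v(S)=\sum_{i\in S}v_i$ for $v\in\mathbb R^m$ and $S\subseteq\ma$.

\begin{dfn}[Plackett-Luce model]
Let $\Theta$ be the set of positive vectors $\theta\in\mathbb R^m$ with $\theta(\ma)=1$. Under $\theta\in\Theta$, a linear order is built from the top down. When $S$ is the set of alternatives not yet ranked, $i\in S$ comes next with probability $\theta_i/\theta(S)$.
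\end{dfn}

Equivalently, one sorts independent exponential variables with rates $\theta_1,\ldots,\theta_m$ in increasing order. So the order induced on $B\subseteq\ma$ is again Plackett-Luce, and its parameter is the {\em restriction} $(\theta_i/\theta(B))_{i\in B}$. A {\em structure} specifies which part $O$ of the linear order is reported. There are three kinds.
\begin{itemize}
\item {\bf Top-$l$.} The first $l$ alternatives $i_1\succ\cdots\succ i_l$ are reported, and
\[\PL(O|\theta)=\prod_{p=1}^{l}\frac{\theta_{i_p}}{\theta(\ma\setminus\{i_1,\ldots,i_{p-1}\})}.\]
\item {\bf $l$-way.} The order $i_1\succ\cdots\succ i_l$ on a given set of size $l$ is reported, and
\[\PL(O|\theta)=\prod_{p=1}^{l-1}\frac{\theta_{i_p}}{\theta(\{i_p,\ldots,i_l\})}.\]
\item {\bf Choice-$l$.} The best member $i$ of a given set $S$ of size $l$ is reported, and $\PL(O|\theta)=\theta_i/\theta(S)$.
\end{itemize}

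\section{Mixtures and Signed Mixtures for Partial Orders}

\begin{dfn}[\kplp~\cite{ZX}]
Let $\Phi$ be a set of non-overlapping structures, so that each report reveals its structure. A parameter consists of positive probability vectors $(\phi_s)_{s\in\Phi}$ and $(\alpha_1,\ldots,\alpha_k)$ and of components $\theta^{(1)},\ldots,\theta^{(k)}\in\Theta$. A report $O$ with structure $s$ has probability
$\phi_s\sum_{r=1}^k\alpha_r\PL(O|\theta^{(r)})$.
\end{dfn}

\begin{dfn}[Identifiability]
The model is {\em identifiable} if the distribution of the report determines $\phi$ and the mixing distribution $\sum_r\alpha_r\delta_{\theta^{(r)}}$.
\end{dfn}

Thus labels are ignored and equal components are merged, as in~\cite{ZPX}. No data could reveal how a coefficient is divided between two equal components.

A {\em signed mixture of size $n\ge1$} consists of distinct points $\theta^{(1)},\ldots,\theta^{(n)}\in\Theta$ and nonzero real coefficients $c_1,\ldots,c_n$. It {\em vanishes} on a structure if $\sum_rc_r\PL(O|\theta^{(r)})=0$ for each $O$ with that structure. In particular, it vanishes on choices from $S$ when
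\begin{equation}\label{eq:choice}
\sum_{r=1}^n c_r\,\frac{\theta^{(r)}_j}{\theta^{(r)}(S)}=0\qquad\text{for all }j\in S.
\end{equation}
If the report of one structure determines that of another, then vanishing on the first implies vanishing on the second, by summation.

The vector $\phi$ is always determined, because $\phi_s$ is the probability of seeing structure $s$. Hence, {\bf if \kplp\ is not identifiable, some signed mixture of size at most $2k$ vanishes on every structure in $\Phi$}: take the difference of two mixing distributions that produce the same data.

\section{(Non-)identifiability of \kplp}

We begin with the negative result, in which a single weight varies.

\begin{thm}[\cite{ZX}]\label{thm:nonid}
Let $0\le l_1\le m-1$, $1\le l_2\le m$, and $l_1+l_2\le2k-1$. Suppose each structure in $\Phi$ is top-$l$ with $l\le l_1$, or is $l$-way or choice-$l$ with $l\le l_2$. Then \kplp\ is not identifiable.
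\end{thm}

\begin{proof}
For $x>0$ let $\theta[x]\in\Theta$ be proportional to $(x,1,\ldots,1)$. Put
\[
J=\{1,\ldots,l_2-1\}\cup\{m-l_1,\ldots,m-1\},\qquad D(x)=\prod_{j\in J}(x+j).
\]
For any report $O$, each nonconstant factor of $\PL(O|\theta[x])$ is $x/(x+j)$ or $1/(x+j)$, where $j+1$ is the size of the set being chosen from. These values of $j$ are distinct and lie in $J$. So $D(x)\PL(O|\theta[x])$ is a polynomial of degree at most $|J|\le2k-2$, and its finite difference of order $2k-1$ is zero:
\[
\sum_{x=1}^{2k}(-1)^x\,w_x\PL(O|\theta[x])=0,\qquad\text{where } w_x=\binom{2k-1}{x-1}D(x)>0.
\]
The same difference applied to $D$ shows that the $w_x$ have the same total $W$ over odd $x$ as over even $x$. Give $\theta[x]$ the coefficient $w_x/W$. The odd $x$ and the even $x$ then form two $k$-component mixtures with no component in common, and for any fixed $\phi$ they produce the same data.
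\end{proof}

\begin{ex}
For $m=4$, $k=2$, $l_1=2$, and $l_2=1$, we get $D(x)=(x+2)(x+3)$ and $(w_1,w_2,w_3,w_4)=(12,60,90,42)$. These are the two shops of the Introduction.
\end{ex}

We turn to the positive result.

\begin{thm}[\cite{ZX}]\label{thm:id}
Let $m\ge4$. Then $2$-PL-$\Phi$ is identifiable whenever $\Phi$ contains one of the following:\\
(a) the top-$3$ structure;\\
(b) the top-$2$ structure and all $2$-way structures;\\
(c) all choice-$2$, choice-$3$, and choice-$4$ structures;\\
(d) all $4$-way structures.
\end{thm}

The key lemma says that in a counterexample only one weight could vary.

\begin{lem}\label{lem:one}
Let $m\ge4$. Suppose a signed mixture of size $n\le4$ vanishes on choices from all sets of size $m$ and $m-1$. Then, after renaming the alternatives, there are positive numbers $x_1,\ldots,x_n$ and $u_2,\ldots,u_m$ such that each $\theta^{(r)}$ is proportional to $(x_r,u_2,\ldots,u_m)$.
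\end{lem}

\begin{proof}
Let $V$ be the span of the $\theta^{(r)}$, and let $K=\{b\in\mathbb R^n:\sum_rb_r\theta^{(r)}=0\}$, so that $\dim V+\dim K=n$. Equation~\eqref{eq:choice} for $S=\ma$ says that $c=(c_1,\ldots,c_n)\in K$. Hence $\dim V\le3$ and $n\ge2$. Two distinct points of $\Theta$ are linearly independent, so $\dim K\le n-2$.

Put $z^{(r)}_i=1/(1-\theta^{(r)}_i)$. Equation~\eqref{eq:choice} for $S=\ma\setminus\{i\}$ says that the vector $\sum_rc_rz^{(r)}_i\theta^{(r)}\in V$ is a multiple of $e_i$. Therefore
\begin{equation}\label{eq:key}
e_i\notin V\quad\Longrightarrow\quad\bigl(c_1z^{(1)}_i,\ldots,c_nz^{(n)}_i\bigr)\in K.
\end{equation}

{\bf Step 1: $V$ contains some $e_i$.} The points $z^{(r)}\in\mathbb R_{>0}^m$ are distinct, and the strictly convex function $\sum_i1/z_i$ takes the same value $m-1$ at all of them. So no three are collinear, and the matrix with rows $c_r(1,z^{(r)})$ has rank at least $\min(n,3)>n-2$. Some column must then lie outside $K$. It is not the first column $c$, so \eqref{eq:key} gives $e_i\in V$ for some $i$. Rename the alternatives so that $e_1\in V$.

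{\bf Step 2: $V$ is spanned by $e_1$ and $\theta^{(1)}$.} Since $\dim V<m$, we can pick $e_i\notin V$. The numbers $\theta^{(1)}_i,\ldots,\theta^{(n)}_i$ are not all equal. Indeed, if they had a common value $t>0$, every $v\in V$ would satisfy $v_i=t\,v(\ma)$, and $v=e_1$ does not. Thus the vector in~\eqref{eq:key} is not a multiple of $c$. It follows that $\dim K\ge2$ and $\dim V\le2$, so the independent vectors $e_1$ and $\theta^{(1)}$ span $V$.

Outside the first coordinate, each $\theta^{(r)}$ is therefore a multiple of $\theta^{(1)}$, necessarily a positive one.
\end{proof}

For parts (c) and (d) we will discard all but four alternatives. To {\em restrict} a signed mixture to $B\subseteq\ma$, restrict each point, add the coefficients of points that become equal, and drop those whose total is zero. This preserves vanishing on $l$-way and choice structures inside $B$. We only need some point to survive.

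\begin{lem}\label{lem:restrict}
If $n\le d\le m$, every signed mixture of size $n$ has a nonempty restriction to some set of $d$ alternatives.
\end{lem}

\begin{proof}
For each $r\ge2$, choose an alternative $i$ with $\theta^{(r)}_i/\theta^{(r)}_1\ne\theta^{(1)}_i/\theta^{(1)}_1$. On any set of size $d$ that contains alternative $1$ and the chosen ones, $\theta^{(1)}$ merges with no other point.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:id}]
Suppose a signed mixture of size $n\le4$ vanishes on every structure in $\Phi$. We claim that we may assume it vanishes on choices from all sets of sizes $m$, $m-1$, and $s$, for some $s$ with $2\le s\le m-2$.
\begin{itemize}
\item A top-$l$ order determines the choice from any set that omits fewer than $l$ alternatives. This gives the claim in {\bf (a)} with $s=m-2$, and in {\bf (b)} with $s=2$.
\item In {\bf (c)} and {\bf (d)}, Lemma~\ref{lem:restrict} lets us assume $m=4$. A $4$-way order then determines every choice, so in both parts the claim holds with $s=2$.
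\end{itemize}
By Lemma~\ref{lem:one}, $\theta^{(r)}$ is proportional to $(x_r,u_2,\ldots,u_m)$, and the $x_r$ are distinct because the points are. Consider
\[
R(y)=\sum_{r=1}^n\frac{c_rx_r}{x_r+y}.
\]
Equation~\eqref{eq:choice} with $S=\{1,\ldots,t\}$ and $j=1$ gives $R(u_2+\cdots+u_t)=0$ for $t=s,\,m-1,\,m$. Summing \eqref{eq:choice} over $j\in S$ gives $R(0)=\sum_rc_r=0$. So $R$ has four distinct zeros. Over the common denominator $\prod_r(x_r+y)$, its numerator has degree at most $3$, and hence $R$ is identically zero. But $R$ has a pole at $-x_1$ with residue $c_1x_1\neq0$, a contradiction.
\end{proof}

The rest of this section is an addition to the results of~\cite{ZX}. It extends parts (a) and (d) to any number of components.

\begin{thm}\label{thm:k}
Let $m\ge2k$. If $\Phi$ contains the top-$(2k-1)$ structure, or all $2k$-way structures, then \kplp\ is identifiable.
\end{thm}

The idea is that each further position in the order lets us eliminate one more point.

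\begin{lem}\label{lem:sep}
Let $p\in\Theta$ and $Q\subseteq\Theta\setminus\{p\}$ with $|Q|\le l\le m-1$. There is a real function $h$ of the top-$l$ order whose expectation $\mathbb E_\theta[h]$ is zero for all $\theta\in Q$ and nonzero for $\theta=p$.
\end{lem}

\begin{proof}
We use induction on $l$, for all $m$ at once. Let $X_i$ be the indicator that $i$ is ranked first, so that $\mathbb E_\theta[X_i]=\theta_i$. If $Q$ is empty, take $h=1$. If $Q=\{q\}$, take $h=X_i-q_i$ for an $i$ with $q_i\ne p_i$. We may now assume $|Q|\ge2$, and so $m\ge3$.

Let $L_i$ be the line through $p$ and $e_i$. A point of $\Theta$ lies on $L_i$ exactly when it has the same restriction to $\ma\setminus\{i\}$ as $p$. We claim that there are $i\in\ma$ and $q\in Q$ with
\[
L_i\cap Q=\emptyset\qquad\text{and}\qquad q_i\ne p_i.
\]
If every line misses $Q$, take any $q\in Q$ and any coordinate in which it differs from $p$. Otherwise take $q\in Q$ on some $L_j$. It differs from $p$ in every coordinate, because $e_j-p$ has no zero entry. Since $m\ge3$ and $p$ is positive, any two of the $m$ lines meet only at $p$. As $|Q|<m$, some $L_i$ misses $Q$, which proves the claim.

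Apply the induction hypothesis on $\ma\setminus\{i\}$ to the restrictions of $p$ and of $Q\setminus\{q\}$. It gives a function $g$ of the first $l-1$ alternatives other than $i$, whose expectation is zero on $Q\setminus\{q\}$ and nonzero at $p$. The function $h=(X_i-q_i)g$ depends only on the top-$l$ order. The order induced on $\ma\setminus\{i\}$ has the same Plackett-Luce distribution whether or not we condition on $X_i=1$, so it is independent of $X_i$. Hence $\mathbb E_\theta[h]=(\theta_i-q_i)\,\mathbb E_\theta[g]$, which is zero on $Q$ and nonzero at $p$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:k}]
Suppose a signed mixture of size $n\le2k$ vanishes on every structure in $\Phi$. For $2k$-way structures, Lemma~\ref{lem:restrict} lets us assume $m=2k$. In both cases the signed mixture then vanishes on top-$(2k-1)$ orders. Lemma~\ref{lem:sep}, with $p=\theta^{(1)}$ and $Q$ the other points, gives the contradiction
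\[
0=\sum_rc_r\,\mathbb E_{\theta^{(r)}}[h]=c_1\,\mathbb E_{p}[h]\ne0.\qedhere
\]
\end{proof}

Combining Theorem~\ref{thm:k} with Theorem~\ref{thm:nonid} for $l_1=m-1$ and $l_2=1$, we obtain the threshold conjectured in~\cite{ZPX}.

\begin{coro}
Mixtures of $k$ Plackett-Luce models over $m\ge2$ alternatives are identifiable from linear orders if and only if $m\ge2k$.
\end{coro}

\section{Conclusions and Future Work}

The negative and positive theorems of Zhao and Xia both come down to families in which one weight varies. On such a family, a finite difference produces counterexamples when the orders are short, and a count of roots excludes them under the hypotheses of Theorem~\ref{thm:id}. For two components, Lemma~\ref{lem:one} shows that no other family matters. For general $k$, Theorem~\ref{thm:k} matches Theorem~\ref{thm:nonid} when only top-$l$ or only $l$-way orders are observed. A natural next step is an equally short treatment of the two kinds combined, in the range $l_1+l_2\ge2k$ and $m\ge2k$.

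\end{document}
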